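# GAUSS-NEWTON ITERATION AT A REGULAR MINIMUM WITH A UNIT EIGENVALUE: AN EXACT TEST FOR MULTIPLICITY ONE, AND UNDECIDABILITY FROM MULTIPLICITY FOUR

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The subject of this paper is the existence of a region of convergence for Gauss-Newton iteration about a regular minimum of an analytic least squares criterion with nonsingular regression matrix. Bekey and McGhee (1) stated that such a region exists exactly when the eigenvalues of a certain matrix $Q$ lie inside the unit circle. This condition is sufficient, but it is not necessary when the largest eigenvalue equals one. The purpose here is to determine how far a correct necessary and sufficient condition can be carried.

Section 2 gives an exact condition, together with the rate of convergence, when the largest eigenvalue is one and is simple. For polynomial models with rational data, this condition can be checked by an algorithm.

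Section 3 shows that the iteration can follow any prescribed analytic map with linear part $-I$ on the unit eigenspace, after a change of parameters which leaves $Q$ unchanged.

Section 4 contains the principal result. When the unit eigenvalue has multiplicity four or more, no algorithm decides whether a region of convergence exists. This holds for polynomial models of fixed degree with four parameters and five residuals. It also holds for quadratic models of one fixed, larger size. For multiplicities two and three only a sufficient condition is obtained. Formal statements and proofs are collected in the appendix.

## 2. GAUSS-NEWTON ITERATION NEAR A REGULAR MINIMUM

### 2.1 The Eigenvalue Criterion

Let the residual $e(p)$ be an analytic function of $p\in\mathbb R^m$, defined on an open set, with values in a real Hilbert space. Put

$$\phi=\|e\|^2,\qquad S_{jk}=\langle\partial_je,\partial_ke\rangle,\qquad D_{jk}=\langle e,\partial_j\partial_ke\rangle. \tag{1}$$

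In the identification problem of Bekey and McGhee, $e=y(\cdot\,;p)-y_d$ lies in $L^2$ of a time interval. A finite list of residuals is a special case, obtained by using them as the amplitudes of orthonormal sinusoids. Where $S$ is nonsingular, one Gauss-Newton step is

$$G(p)=p-V(p),\qquad V=\tfrac12S^{-1}\nabla\phi. \tag{2}$$

Throughout, $p_0$ is a *regular minimum*: $\nabla\phi(p_0)=0$, and the matrices $S_0$ and $S_0+D_0$ at $p_0$ are positive definite. A *region of convergence* is a ball about $p_0$ from every point of which the iterates are defined and tend to $p_0$. The iterates may leave the ball on the way. The region is *stable* if $p_0$ is also stable in the sense of Lyapunov.

The matrix $Q=S_0^{-1}D_0$ is diagonalizable, its eigenvalues are real and exceed $-1$, and $G'(p_0)=-Q$. Let $\lambda$ be its largest eigenvalue. Convergence for $\lambda<1$ and instability for $\lambda>1$ are classical; see Ortega and Rheinboldt (2). Ramsin and Wedin (3) relate the rate to curvature. Messerer, Baumgärtner and Diehl (4) give exact linear rates for generalized and constrained versions of the method. These results rest on the linearized iteration and do not decide the case $\lambda=1$.

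### 2.2 An Example

Consider the model

$$\rho(p)=\left(p,\ 1+\tfrac12|p|^2\right),\qquad p\in\mathbb R^m. \tag{3}$$

At $p_0=0$ we have $S_0=D_0=Q=I$. Direct computation gives

$$G(p)=-\frac{1-|p|^2/2}{1+|p|^2}\,p. \tag{4}$$

Thus $|G(p)|<|p|$ for $p\ne0$, and the iteration converges from every starting point. The necessity asserted by Bekey and McGhee therefore fails.

### 2.3 An Exact Test for a Simple Unit Eigenvalue

Let $\lambda=1$, let $\mathcal E=\ker(Q-I)$, and let $d=\dim\mathcal E$. Write $p-p_0=(u,w)$, with $u\in\mathcal E$ and $w$ in the sum of the other eigenspaces. By the implicit function theorem there are unique analytic germs $\eta$ and $b$, vanishing at zero, such that

$$G^2(u,\eta(u))=(u+b(u),\eta(u)),\qquad G^2=G\circ G. \tag{5}$$

Theorem 1 shows that, for $d=1$, a region of convergence exists if and only if $u\,b(u)<0$ for all small $u\neq0$. The leading term of $b$ also gives the rate. For Eq. (3) with $m=1$, we have $b(u)=-3u^3+\cdots$, and the error after $i$ steps from a small nonzero start is asymptotic to $(3i)^{-1/2}$.

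The method is the usual center manifold reduction at a flip; see Kuznetsov (5). Related analyses of gradient descent at its critical step size are due to MacDonald et al. (6) and Gan (7).

## 3. THE MOTIONS WHICH THE ITERATION CAN PRODUCE

### 3.1 Changes of Parameters

A change of parameters tangent to the identity preserves $S_0$, $D_0$, the data, and locally the family of fitted responses. Theorem 2 shows that, when $\lambda=1$, it can nevertheless turn the iteration on $\mathcal E$ into any analytic map $T$ with $T(0)=0$ and $T'(0)=-I$.

The choice $T(u)=-u+|u|^2u$ gives a stable region of convergence, while $T(u)=-u$ gives no region. Hence *every* model with $\lambda=1$ has local parameterizations of both kinds. The tool is Poincaré linearization, in the form developed by Cabré, Fontich and de la Llave (8).

### 3.2 Quadratic Models

Theorem 2 also shows that residuals of degree two, with auxiliary parameters, reproduce any odd polynomial map $-x+O(|x|^5)$ with rational coefficients to any finite order. The idea of prescribing a Taylor polynomial on a center manifold appears in work of Hale (9) on delay equations. The construction used here is specific to least squares.

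## 4. MULTIPLE UNIT EIGENVALUES

### 4.1 Undecidability

One might expect the test of Section 2.3 to extend to all $d$ by using more derivatives. Theorem 3 shows that for $d\ge4$ no effective extension exists, even when the entire model is given by finitely many rational numbers. Degree two in its second part is the least possible, since the iteration solves a linear model in one step.

### 4.2 Relation to Earlier Work

The closest results concern differential equations. Korda (10) proved that Lyapunov stability of polynomial vector fields is undecidable, and reports this in dimension five. Shevchenko, Liu and Liu (11) proved the corresponding result for asymptotic stability in sufficiently large dimension.

Those theorems do not apply directly. The iteration is discrete, our polynomial models prescribe it only to finite order, and instability alone does not exclude a region of convergence. The lemma in Section A.3 therefore constructs a map whose behavior survives every perturbation of high order. In the unfavorable case, this map has orbits trapped near the origin and bounded away from it. The construction borrows Richardson's encoding of several integers by trigonometric functions of one variable (12), and the use of a clock to run successive operations, which goes back to Branicky (13) and is also used by Korda.

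## 5. CONCLUSIONS

At a regular minimum of an analytic model, the eigenvalues of $Q$ decide the existence of a region of convergence precisely when $\lambda\ne1$. For $\lambda=1$ and polynomial models with rational data, the question is decidable for multiplicity one and undecidable for every multiplicity from four on. Its decidability for multiplicities two and three is not settled here.

## APPENDIX

We take $p_0=0$. Auxiliary notation is local to each part. Two standard facts about an analytic map $G$ fixing zero are used; see Hirsch, Pugh and Shub (14, Section 5) and Carr (15, Section 2.8). Neither requires $G'(0)$ to be invertible.

**(F1)** There is a $C^1$ manifold through zero, tangent to the spectral subspace of $G'(0)$ for eigenvalues of modulus at most one, which contains every point whose forward orbit stays in a sufficiently small ball.

**(F2)** Suppose $G'(0)=\operatorname{diag}(-I,\Lambda)$ in coordinates $(u,w)$, where $\Lambda$ has spectral radius less than one. There are locally invariant graphs $w=\chi(u)$ and $u=\psi(w)$, tangent to the coordinate subspaces, of any prescribed finite smoothness. Let the *reduced map* $T(u)$ be the $u$-component of $G(u,\chi(u))$. If zero is asymptotically stable for $T$, it is asymptotically stable for $G$.

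### A.1 Conditions for a Region of Convergence

**Theorem 1.** Let $p_0$ be a regular minimum of an analytic model.

(a) If $\lambda\neq1$, a region of convergence exists if and only if $\lambda<1$.

(b) If $\lambda=1$, a stable region exists provided that, for some inner product on $\mathcal E$ and some $\gamma>0$,

$$\langle u,b(u)\rangle<-\gamma|u|\,|b(u)|\quad\text{for all small }u\ne0. \tag{6}$$

(c) If $\lambda=1$ and $d=1$, a region exists if and only if $u\,b(u)<0$ for all small $u\neq0$. In that case, with $u$ measured along a unit eigenvector, $b(u)=cu^{\nu+1}+\cdots$ with $c<0$ and $\nu\geq2$ even. For all starts near $p_0$ outside one hypersurface,

$$|p^{(i)}-p_0|\sim(\nu|c|\,i/2)^{-1/\nu}. \tag{7}$$

For polynomial residuals with rational coefficients and rational $p_0$, the conditions in (a) and (c) are decidable.

**Proof.**

*Step 1: Orbits which leave and return.* Suppose that $f$ is $C^1$ near zero and that every orbit converging to zero eventually lies in $\{f=0\}$. Suppose also that $f'(0)$ does not annihilate some eigenvector of $Q$ with nonzero eigenvalue. We show that there is no region of convergence. The argument follows the pattern of Lee et al. (16), with a rank count in place of invertibility.

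Assume that a ball $\mathcal B$ is a region of convergence. Every $G^n$ is analytic on $\mathcal B$. The maximal rank of $(G^n)'$ on $\mathcal B$ is attained almost everywhere. It is nonincreasing in $n$, so it equals a constant $r$ for $n\ge n_0$. Also, the derivative of a $C^1$ function vanishes almost everywhere on its zero set.

We may therefore choose $p\in\mathcal B$ such that, for all large $j$, the matrix $(G^j)'(p)$ has rank $r$ and $(f\circ G^j)'(p)=0$. For large $j$ we have $G^jp\in\mathcal B$. The range of $(G^{n_0})'(G^jp)$ then has dimension at most $r$ and contains the range of $(G^{j+n_0})'(p)$. These ranges are equal, so

$$f'(G^{j+n_0}p)\,(G^{n_0})'(G^jp)=0.$$

Letting $j\to\infty$ gives $f'(0)Q^{n_0}=0$, a contradiction.

*Step 2: Part (a).* If $\lambda<1$, then $G$ is a local contraction in a suitable norm. If $\lambda>1$, apply Step 1 to a defining function of the manifold in (F1) whose derivative is nonzero on an eigenvector for $\lambda$.

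*Step 3: Part (b).* Put $\beta(u)=T^2(u)-u=o(|u|)$. At $(u,\chi(u))$, the $w$-component of $G^2-\mathrm{id}$ is

$$\chi(u+\beta)-\chi(u)=o(|\beta|).$$

This component vanishes at $(u,\eta(u))$, and its $w$-derivative at zero is invertible. Hence $\chi-\eta=o(|\beta|)$, and

$$b=\beta+o(|\beta|). \tag{8}$$

Eqs. (6) and (8) give $|T^2(u)|<|u|$ for small $u\ne0$. Thus $T$ is asymptotically stable, and (F2) applies.

*Step 4: Part (c).* If $b\equiv0$, Eq. (5) gives a curve of fixed points of $G^2$, and there is no region. Otherwise $b=cu^{\nu+1}+\cdots$ with $c\neq0$ and $\nu\ge1$. Since $T$ commutes with $T^2$,

$$\beta(T(u))=T(u+\beta(u))-T(u)=-(1+o(1))\beta(u).$$

By Eq. (8), $\nu$ is even.

Use the coordinates $U=u-\psi(w)$ and $W=w-\chi(u)$, of class $C^2$. Both $\{U=0\}$ and $\{W=0\}$ are locally invariant. Along an orbit converging to zero, $W_i$ decreases geometrically, $U_{i+1}=(-1+o(1))U_i$, and

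$$U_{i+2}=U_i\left[1+(c+o(1))U_i^\nu+O(|W_i|)\right]. \tag{9}$$

If $c>0$, the products of these factors are bounded away from zero, because $\sum|W_i|<\infty$. A convergent orbit must then eventually satisfy $U=0$. Step 1, with $f=U$, excludes a region.

If $c<0$, part (b) gives a stable region. For a nearby start with $U\ne0$, the quantity $Z_i=U_i^{-\nu}$ satisfies

$$Z_{i+2}=Z_i(1+O(|W_i|))+\nu|c|+o(1).$$

It follows first that $Z_i=O(i)$, and then that $Z_i\sim\nu|c|i/2$. This is Eq. (7).

Finally, for rational polynomial data, $G$ is a rational map. The eigenvalue condition and the sign condition on Eq. (5) are first-order statements over the real field. They are decidable by Tarski's theorem (17). ∎

### A.2 Realization of Prescribed Maps

**Theorem 2.**

(a) Let an analytic model have a regular minimum at zero with $\lambda=1$. Let $T$ be an analytic germ on $\mathcal E$ with $T(0)=0$ and $T'(0)=-I$. There is an analytic germ $h$, with $h(0)=0$ and $h'(0)=I$, such that the Gauss-Newton map of $e\circ h$ leaves $\mathcal E$ locally invariant and equals $T$ there.

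(b) Let $T_0(x)=-x+O(|x|^5)$ be an odd polynomial map of $\mathbb R^d$ with rational coefficients, and let $N\ge5$ be odd. One can compute a model with rational coefficients and residuals of degree at most two which has a regular minimum at zero and reduced map $T_0+O(|x|^{N+1})$. It has $S_0=I$, and the eigenvalues of $Q$ are $1$ (with multiplicity $d$), $0$ and $-\tfrac12$. Its numbers of parameters and residuals depend only on $d$ and $N$.

**Proof of (a).** Write $V(p)=Ap+V_2(p)$, where $A=I+Q$ and $V_2=O(|p|^2)$. Then $\|\exp(tA)\|\le Ce^{2t}$ for $t\geq0$. For $x\in\mathcal E$, consider

$$k_1(x)=x+\int_0^\infty \exp(tA)\,V_2\big(k_1(e^{-2t}x)\big)\,dt. \tag{10}$$

On a sufficiently small complex ball, the right side is a contraction on a bounded ball of holomorphic functions $k_1-\mathrm{id}$, in the norm $\sup|k_1(x)-x|/|x|^2$. Its solution is real analytic. Differentiation along $e^{-2t}x$ gives $k_1'(x)\,2x=V(k_1(x))$.

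The same construction for the field $x-T(x)$ on $\mathcal E$ gives a local diffeomorphism $k_2$. Then $k=k_1\circ k_2^{-1}$ satisfies

$$k'(u)\,(u-T(u))=V(k(u)). \tag{11}$$

Set $h(u,w)=k(u)+w$. By the chain rule, the field in Eq. (2) for $e\circ h$ is $(h')^{-1}V\circ h$. At $(u,0)$ it equals $(u-T(u),0)$, as required. ∎

**Proof of (b).**

*Step 1: The model.* Introduce one *chain* for each even $n$ with $2\le n\le N-3$ and each sequence $\ell_0,\dots,\ell_{n+3}$ of coordinate functions of $x\in\mathbb R^d$. A chain has its own parameters $z_1,\dots,z_n$ and its own coefficient $t$, to be chosen later. Its residuals are

$$R_j=z_j-\ell_jz_{j-1}\quad(1\le j\le n+1),\qquad z_0:=t\ell_0,\quad z_{n+1}:=\ell_{n+2}\ell_{n+3}. \tag{12}$$

Form a list of quadratic forms $q$, consisting of $|x|^2/2$ and one copy of $z_{n+1}$ for each chain. For each entry introduce a parameter $y_q$ and a residual $R_q=y_q-q(x)$. The remaining residuals are the components of $x$ and

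$$R_*=1+\tfrac12|x|^2-\tfrac14\sum_q y_q^2.$$

The origin is stationary, $S_0=I$, and $D_0=\operatorname{diag}(I,-\tfrac12I,0)$ in the variables $(x,y,z)$.

Let a superscript $+$ denote the value after one step. Let $\hat R=R+R'(p^+-p)$ be a linearized residual. The normal equations $\sum\hat R\,\nabla R=0$ are

$$x^+=-\hat R_*x+\sum_q\hat R_q\nabla q-\sum_{\rm chains}\sum_j\hat R_j\nabla_xR_j, \tag{13}$$

$$\hat R_q=\tfrac12\hat R_*y_q,\qquad \hat R_j=\ell_{j+1}\hat R_{j+1}\quad(1\le j\le n). \tag{14}$$

Here

$$\hat R_q=y_q^+-q-\nabla q\cdot(x^+-x),\qquad \hat R_j=z_j^+-\ell_jz_{j-1}^+-(\ell_j^+-\ell_j)z_{j-1}. \tag{15}$$

For $j=n+1$, the term $z_{n+1}^+$ is to be read as $z_{n+1}+\nabla z_{n+1}\cdot(x^+-x)$.

We use the Taylor series of the center manifold. Thus $y,z$ are series in $x$, and $x^+=T$, $y^+=y\circ T$, $z^+=z\circ T$. Write $O_r$ for a series with no terms of degree below $r$. Then $y,z=O_2$.

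The terms of degree $r$ in $y,z$ are found by dividing by $(-1)^r-\tfrac12$ or by $(-1)^r$. They are therefore unique. They, and the coefficients of $T$, are computable polynomials over $\mathbb Q$ in the chain coefficients. The substitution

$$(x,y,z_j)\mapsto(-x,y,(-1)^{j+1}z_j)$$

changes only the signs of residuals. By uniqueness, the series $T$ is odd.

*Step 2: The cubic terms.* Eqs. (14) and (15) give

$$\hat R_*=1-\tfrac32|x|^2+O_3,\qquad y_q=-6q+O_3,\qquad \hat R_q=-3q+O_3,$$

$$\hat R_j=-3\ell_{j+1}\cdots\ell_{n+3}+O_{n+4-j}. \tag{16}$$

In Eq. (13), each $R_q$ contributes the cubic term $-3q\nabla q$. The term $+3q\nabla q$ comes from $R_*$ when $q=|x|^2/2$, and otherwise from the last residual of the associated chain. There are no other cubic terms. Hence $T=-x+O_5$.

*Step 3: The orders affected by one coefficient.* Fix a chain, and let $\delta$ denote differentiation with respect to its coefficient $t$, at arbitrary values of all the coefficients. Consider the following assertion.

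$(A_r)$: In the fixed chain, $\delta z_j=O_{\min(r,j+1)}$. The series $\delta T$, all $\delta y_q$, all $\delta\hat R$, and the $\delta z_j$ of the other chains are $O_r$.

Clearly $(A_1)$ holds. Assume $(A_r)$ with $r\le n+2$. We draw four consequences in turn.

1. Differentiate Eq. (13). Each term $\delta\hat R\,\nabla_xR$ is $O_{r+1}$. The terms $\hat R_j\,\delta\nabla_xR_j$ are $O_{r+2}$ in the other chains. In the fixed chain they have order at least $n+3-j+\min(r,j)\ge r+1$. Thus $\delta T=O_{r+1}$.

2. Since $\hat R_*-1$ is a quadratic form in $x,x^+,y,y^+$, we have $\delta\hat R_*=O_{r+1}$. Eqs. (14) and (15) then give $(\delta y_q)\circ T-\tfrac12\delta y_q=O_{r+1}$. Hence $\delta y_q$ and $\delta\hat R_q$ are $O_{r+1}$.

3. In any other chain, Eq. (15) gives $\delta\hat R=O_{r+1}$ for the last residual. Eq. (14) gives the same for its other residuals. Eq. (15) then gives $\delta z_j=O_{r+1}$ successively in $j$.

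4. In the fixed chain, Eq. (14) gives $\delta\hat R_j=O_{r+1}$ for $j\le n$. Starting from $\delta z_0=\ell_0$, Eq. (15) gives $\delta z_j=O_{\min(r+1,j+1)}$ and $\delta\hat R_{n+1}=O_{\min(r+1,n+2)}$.

By induction, all the estimates of $(A_{n+3})$ hold, except that $\delta\hat R_{n+1}$ in the fixed chain is only $O_{n+2}$.

*Step 4: The leading effect.* The lowest terms in Eq. (15) now give, for $j\leq n$,

$$\delta z_j=c_j\ell_0\cdots\ell_j+O_{j+2},\qquad c_0=1,\qquad (-1)^{j+1}c_j=\big((-1)^j-2\big)c_{j-1}.$$

Thus $c_j=(-3)^{\lceil j/2\rceil}$. Since $n$ is even,

$$\delta\hat R_{n+1}=3c_n\ell_0\cdots\ell_{n+1}+O_{n+3}.$$

Substitution in Eq. (13), using Eq. (16), yields

$$\delta T=-3\sum_{j=0}^{n+3}\gamma_j\Big(\prod_{i\ne j}\ell_i\Big)\nabla\ell_j+O_{n+4}, \tag{17}$$

where $\gamma=(1,c_0,c_1,\dots,c_n,c_n,c_n)$.

The vector $\gamma$ is not constant. Its sum is $2$ modulo $3$, and so is nonzero. Its permutations therefore span $\mathbb Q^{n+4}$. Permuting the $\ell_j$ permutes the coefficients in Eq. (17). Consequently the leading terms for the chains of length $n$ span every field $\ell_1\cdots\ell_{n+3}\nabla\ell_0$, and hence all homogeneous fields of degree $n+3$.

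These leading terms are independent of all chain coefficients, and terms of lower degree are unaffected. We can therefore match $T_0$ in degrees $5,7,\dots,N$ successively, by solving rational linear systems. A center manifold of class $C^{N+1}$ gives the stated remainder. ∎

### A.3 Nonexistence of a Decision Procedure

**Theorem 3.** Fix $d\ge4$. Consider polynomial models with rational coefficients, a regular minimum at zero, and $S_0=I$. No algorithm decides from the coefficients whether a region of convergence exists, even within either of the following classes.

(a) There are $d$ parameters, $Q=I$, the minimum is global, and the degree is bounded by an absolute constant. For $d=4$, five residuals suffice.

(b) The residuals have degree at most two, and the numbers of parameters and residuals are fixed, depending only on $d$. The eigenvalues of $Q$ are $1$ (with multiplicity $d$), $0$ and $-\tfrac12$.

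The same statements hold for stable regions.

The proof uses the following lemma, in which $\mathbb N$ includes zero.

**Lemma.** Fix $k,g\ge1$. There is an odd $N\geq5$ with the following property. From any $P\in\mathbb Z[X_1,\dots,X_k]$ of degree at most $g$, one can compute an odd polynomial map $T_0=-x+O(|x|^5)$ of $\mathbb R^4$, with rational coefficients, such that every map $T=T_0+O(|x|^{N+1})$ defined near zero satisfies:

(i) If $P$ has no zero in $\mathbb N^k$, the origin is asymptotically stable for $T$.

(ii) If $P$ has such a zero, every neighborhood of the origin contains a forward orbit of $T$ bounded away from the origin.

**Proof of the lemma.** Implied constants, and the meaning of "small" and "large" for variables, may depend on $P$ and $T$. All exponents will depend only on $k$ and $g$.

*Step 1: A function of one variable.* Put $r=2g+2$, and define

$$\xi_i(a)=a\cos^2(2\pi a^{ri}),\qquad H(a)=P(\xi)^2+a^{3g}\sum_{i=1}^k\xi_i\sin^2(\pi\xi_i)-\tfrac12. \tag{18}$$

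Suppose that $a$ is large and $H(a)<\tfrac14$. Since $\xi\sin^2\pi\xi\ge4\operatorname{dist}(\xi,\mathbb N)^3$ for $\xi\ge0$, each $\xi_i$ is within $a^{-g}$ of some $n_i\in\mathbb N$. Then $P(n)=P(\xi)+O(1/a)$ and $P(\xi)^2<\tfrac34$, so $P(n)=0$. In case (i), therefore, $H\ge\tfrac14$ for all large $a$.

Next fix $y\in[0,\infty)^k$ and a large $A$. Starting at $a=A$, increase $a$ successively so as to make $\xi_1=y_1$, then $\xi_2=y_2$, and so on. By the intermediate value theorem, the $i$-th increase can be taken to be $O(A^{1-ri})$. Since $\xi_i'=O(A^{ri})$, the final value satisfies $\xi(a)=y+O(A^{1-r})$.

In case (ii), take $y$ to be a zero of $P$, and then take $y=(\tfrac12,\dots,\tfrac12)$. This shows that each of the inequalities $H\le-\tfrac13$ and $H\ge1$ holds at arbitrarily large $a$.

For $\omega\in\mathbb Z[a]$, put

$$v_\omega(a)=\cos(2\pi\omega)\exp\!\big(i\pi a\cos^2(2\pi\omega)\big).$$

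Then $\cos4\pi\omega=2|v_\omega|^2-1$. For $\omega=a^{rj}$, we also have $a(\operatorname{Im}v_\omega)^2=\xi_j\sin^2\pi\xi_j$. Expanding $P(\xi)^2$ by the product formula for cosines therefore gives

$$H(a)=\sum_\omega H_\omega(a,v_\omega(a)). \tag{19}$$

The $H_\omega$ are computable polynomials over $\mathbb Q$ in $a,\operatorname{Re}v,\operatorname{Im}v$. The finite list of $\omega$ and a bound on the degrees can be fixed in terms of $k,g$.

*Step 2: A field which evaluates $H$.* For each $\omega$, list the following five fields in the variable $v\in\mathbb C$:

$$a(1-v),\qquad i\omega(a)v,\qquad -ia\operatorname{Im}v,\qquad \tfrac i2a|v|^2v,\qquad 0. \tag{20}$$

Run each for time $2\pi$, with $a$ fixed. The first resets $v$ to $1$, the second rotates it, the third projects it on the real axis, and the fourth rotates it again. Starting anywhere in $|v|\le3$, the result is $v_\omega(a)$ with an error exponentially small in $a$. All five flows preserve this disc. On it, for times in $[0,7]$, their Lipschitz constants are $O(a)$.

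Concatenate these lists as $Y_1,\dots,Y_J$. Let $Z_j=H_\omega$ at the fifth stage belonging to $\omega$, and $Z_j=0$ at the other stages. Choose $0<\theta_1<\dots<\theta_J<2\pi$ with $e^{i\theta_j}\in\mathbb Q(i)$. Divide $[0,2\pi)$ into consecutive intervals $I_j$, with $\theta_j$ interior to $I_j$.

For $x=(z,u)\in\mathbb C^2=\mathbb R^4$ with $z\ne0$, put

$$s=|z|^2,\qquad a=1/s,\qquad e^{i\theta}=z^2/s,\qquad v=u/z.$$

These functions are even in $x$. We shall choose integers $B,E,M,L$ in that order, each sufficiently large. Below, $c_0$ denotes exponents independent of all four, and $c$ denotes exponents which may depend on $B$ but not on $E,M,L$. Their values may increase from line to line.

With $q=1-s^B$, define the Poisson kernels

$$K_j=\frac{1-q^2}{|e^{i\theta}-qe^{i\theta_j}|^2}.$$

For small fixed $s$, we have $s^B/2\le K_j\le2s^{-B}$. Also $K_j=O(s^B)$ outside $I_j$, and $\int_{I_j}K_j\,d\theta=2\pi+O(s^B)$. Define a field $X$ by

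$$\dot\theta=1,\qquad \dot v=\sum_jK_jY_j,\qquad \dot a=s^E\sum_jK_jZ_j. \tag{21}$$

In the original coordinates this means $\dot z=(i-s\dot a)z/2$ and $\dot u=v\dot z+z\dot v$. Thus $X$ is odd, and $|X|=O(s^{-c})$ for small $x$. Put

$$\tau=s^M\prod_j|e^{i\theta}-qe^{i\theta_j}|^2,\qquad F=\tau X.$$

Then $s^{M+2BJ}\le\tau\le4^Js^M$. For large $M$, the field $F$ is an odd polynomial with rational coefficients, divisible by $s^3$. Finally, set

$$T_0(x)=-\big(x+F(x)-|x|^{2L}x\big),\qquad N=2L+1. \tag{22}$$

*Step 3: An invariant cone.* For $|v|\ge2$, every field in Eq. (20) has $\operatorname{Re}(\bar vY)\le0$, and the first has $\operatorname{Re}(\bar vY)\le-2a$. Therefore

$$\operatorname{Re}(\bar v\dot v)\le-s^B\qquad(|v|\ge2). \tag{23}$$

Let $\mathcal C=\{z\ne0,\ |v|\le3\}$. We have $|x|^2=s(1+|v|^2)$, and $|v|\le s^{-1/2}$ for small $x$. Outside $\mathcal C$, with $z\neq0$, Eq. (23) gives

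$$2\langle x,X\rangle\le-2s^{B+1}+O(s^{E-c})\le-s^{B+1}.$$

Consequently $|x+F|^2\le|x|^2-\tau s^{B+1}+O(\tau^2s^{-c})\le|x|^2$. The inequality $|x+F|\le|x|$ also holds on $z=0$, where $F=0$. Hence

$$|T(x)|^2\le|x|^2-|x|^{2L+2}\qquad\text{for small }x\notin\mathcal C. \tag{24}$$

In $\mathcal C$ we have $s\le|x|^2\le10s$. The even functions $\theta,v,a$ have first and second derivatives $O(s^{-c})$ along the short segment from $x$ to $-T(x)$. Their increments under $T$ thus equal $\tau$ times the right sides of Eq. (21), with error $O(\tau^2s^{-c}+s^{L-c})$. For large $M$, and then large $L$,

$$(\Delta\theta,\Delta v,\Delta a)=\tau\big[(1,\dot v,\dot a)+O(s^{E+1})\big]. \tag{25}$$

The increments of $v$ are $o(1)$. By Eq. (23), $|v|$ decreases when $2\le|v|\le3$. So $T$ maps all sufficiently small points of $\mathcal C$ into $\mathcal C$.

*Step 4: One revolution.* Lift $\theta$ to the real line along an orbit in $\mathcal C$. Consider a segment which begins with a large value $a=\alpha$ and on which $\theta$ increases by at most $7$. As long as $|a-\alpha|\le1$, Eq. (25) gives $\sum\tau\le8$, and hence

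$$a-\alpha=O(\alpha^{c-E}). \tag{26}$$

For large $E$, induction shows that this bound holds throughout the segment. Since $\tau$ is bounded below there, $\theta$ reaches its next multiple of $2\pi$.

A *revolution* is the segment between the first passages of two successive multiples of $2\pi$. We claim that a revolution beginning at $a=\alpha$ ends at

$$a=\alpha+\alpha^{-E}\big(2\pi H(\alpha)+o(1)\big), \tag{27}$$

uniformly as $\alpha\to\infty$.

The $a$-derivatives of $K_jY_j$ and $K_jZ_j$ are $O(\alpha^c)$. By Eq. (26), with $E$ large, we may replace $a$ by $\alpha$ in $\dot v$ and $\alpha^E\dot a$ at a cost $O(\alpha^{-B})$. While $\theta\in I_j$ modulo $2\pi$, all kernels other than $K_j$ are $O(\alpha^{-B})$. Put $t=\tau K_j$, with the kernel evaluated at $a=\alpha$. Then

$$\Delta v=t\,Y_j(\alpha,v)+O(\tau\alpha^{c_0-B}),$$

$$\alpha^E\Delta a=t\,Z_j(\alpha,v)+O\big(\tau(\alpha^{c_0-B}+\alpha^{-1})\big). \tag{28}$$

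Up to a factor $1+O(\alpha^{-E})$, the sum of the $t$ over this stage is a Riemann sum for $\int_{I_j}K_j\,d\theta$. Its mesh is $O(\alpha^{-M})$, and $\partial_\theta K_j=O(\alpha^c)$. For large $M$, therefore,

$$\sum t=2\pi+O(\alpha^{-B}),\qquad \max t=O(\alpha^{-B}).$$

Each step in $v$ differs from the time-$t$ flow of $Y_j$ by $O(\tau\alpha^{c_0-B}+t^2\alpha^{c_0})$. These errors sum to $O(\alpha^{c_0-B})$. Transport to the end of the stage by the exact flow multiplies each by at most $O(\alpha)$. After increasing $c_0$, the stage therefore acts as the time-$2\pi$ flow with error $O(\alpha^{c_0-B})$.

It follows from Step 2 that $v=v_\omega(\alpha)+O(\alpha^{c_0-B})$ throughout the fifth stage for $\omega$. Choose $B>c_0$, sum Eq. (28), and use Eq. (19). This proves Eq. (27).

*Step 5: The two cases.* In case (i), Eq. (24) shows that a small orbit decreases in norm until it enters $\mathcal C$, and tends to zero if it never enters. Inside $\mathcal C$, every complete revolution increases $a$ by at least $\alpha^{-E}$, by Eq. (27). By Eq. (26), $a$ never falls more than $1$ below its value on entry. Thus $a\to\infty$. Since $|x|^2\le10/a$, the origin is asymptotically stable.

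In case (ii), choose arbitrarily large $\alpha_1<\alpha_2$ with $H(\alpha_1)\ge1$ and $H(\alpha_2)\le-\tfrac13$. Both $H$ and $H'$ are $O(a^{c_0})$. Suppose that a revolution starts at $\alpha\in[\alpha_1,\alpha_2]$ and ends above $\alpha_2$. Eq. (27) gives $\alpha_2-\alpha=O(\alpha^{c_0-E})$. For $E>2c_0$, it follows that $H(\alpha)\le-\tfrac14$. But then the revolution decreases $a$, a contradiction. In the same way, it cannot end below $\alpha_1$.

The orbit starting with $\theta=0$, $v=0$ and $a=\alpha_1$ therefore stays in $\mathcal C$, with $\alpha_1-1\le a\le\alpha_2+1$ for all time. This proves (ii). ∎

**Proof of Theorem 3.** By the theorem of Davis, Putnam, Robinson and Matiyasevich (18), there is an integer polynomial $P(n,X_1,\dots,X_k)$ for which no algorithm decides, given $n\in\mathbb N$, whether a zero exists in $\mathbb N^k$. Apply the lemma to $P(n,\cdot)$. The integers $k,g,N$ do not depend on $n$. First let $d=4$.

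For (a), apply Theorem 2(a) to the model $\rho$ of Eq. (3), with $m=4$, and to the map $T_0$. Here Eq. (11) reads

$$h'(x)(x-T_0(x))=V(h(x)).$$

For $j\ge2$, its terms of degree $j$ express $(2j-2)h_j$ through lower terms, where $h_j$ is the homogeneous part of $h$ of degree $j$. The Taylor polynomial $\tilde h$ of degree $N$ is therefore computable and has rational coefficients.

The model $\rho\circ\tilde h$ has five residuals of degree at most $2N$. It satisfies $S_0=D_0=I$ and $\phi\ge1=\phi(0)$. Its Gauss-Newton map is $T_0+O(|x|^{N+1})$.

For (b), Theorem 2(b) supplies a quadratic model of fixed size whose reduced map is $T_0+O(|x|^{N+1})$.

If $P(n,\cdot)$ has no zero in $\mathbb N^k$, the lemma and (F2) give both models a stable region of convergence. If it has a zero, the orbits in part (ii) of the lemma, lifted to the center manifold in case (b), show that neither model has any region of convergence. A decision procedure for either class would thus solve the undecidable problem.

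For $d>4$, adjoin $d-4$ independent one-parameter copies of Eq. (3). The Gauss-Newton map becomes a product, and the added factors are asymptotically stable by Eq. (4). Both alternatives are preserved. ∎
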